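# Finite-sample coverage of Bayesian upper bounds for the overflow rate of Geo/G/1 queueing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The overflow rate of a Geo/G/1 queue is to be bounded from $n$ inter-arrival times and $n$ service times, the latter not exceeding a known value $L$. Suppose that the Dirichlet prior for the service law puts weight at least two on $[L,\infty)$, and that the arrival probability has a suitable improper Beta prior. We prove that every upper credible bound for the overflow rate is then a frequentist confidence bound of the same level, for every sample size, buffer size and load. The weight cannot be taken below one; weights between one and two are left open. For the simplest such prior, finitely many Bayesian bootstrap draws give a bound with guaranteed coverage. If the queue is stable and $L$ is a possible service time, the credible bound agrees to first order with the maximum likelihood bound, uniformly in the buffer size. The coverage result extends to unbounded service times with a known tail envelope, and to multi-class M/G/1 queues and ruin probabilities with bounded jumps. The main tool is an inequality for weighted exponential spacings.

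*MSC:* 62G15; 62F15; 62G09; 60K25

*Keywords:* Overflow rate; Geo/G/1 models; Dirichlet process; Bayesian bootstrap; Finite-sample coverage; Ruin probability

## 1. Introduction and preliminaries

Buffers are dimensioned so that the probability of overflow stays below a very small target. Since the traffic parameters are unknown, the designer needs an upper bound on this probability that is computed from measurements. Bayesian analysis supplies such bounds as posterior quantiles; see Armero and Bayarri (1994) for parametric models, and Conti (1999) and Wichelhaus and von Rohrscheidt (2017) for nonparametric ones.

Motivated by asynchronous transfer mode (ATM) networks, Conti (2004) asked for methods that work at the sample size actually available. He used the proper Bayesian bootstrap of Muliere and Secchi (1996) to approximate the posterior law of the overflow rate for each fixed $n$. This leaves open how often the resulting bounds are true. Large-sample theory is a doubtful guide here, because overflow can be driven by service times of which the sample contains few or none.

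We use the model of that paper. Time is divided into slots, and the data are inter-arrival times $T_1,\dots,T_n$ and service times $S_1,\dots,S_n$. Our assumptions are the following.

(i) $P(T_i=k)=\lambda(1-\lambda)^{k-1}$ for $k\ge1$, where $0<\lambda<1$.

(ii) The $S_i$ have law $P_b=(b(k);\,k\ge1)$, with tail $\bar B(k)=\sum_{j>k}b(j)$.

(iii) The mean service time $\mu$ is finite.

(iv) Given the parameters, all the $T_i$ and $S_i$ are independent.

(v) The true service law is concentrated on $\{1,\dots,L\}$, where $L\ge2$ is known.

If $\rho=\lambda\mu<1$, the equilibrium waiting time $W$ has generating function

$$\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda\sum_k b(k)z^k}. \tag{1}$$

The overflow rate at buffer size $M\ge0$ is $Q(M)=P(W>M)$, and $Q(M)=1$ if $\rho\ge1$. We work with $Q(M)$ itself, and not with its exponential approximation. True values carry the subscript $0$. The sampling law is $P_0$, the posterior law is $P^*$, and

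$$u_M(q)=\inf\{x:P^*(Q(M)\le x)\ge q\}.$$

Some restriction such as (v) is unavoidable, by the argument of Bahadur and Savage (1956). A tiny mass at a huge service time makes the queue unstable and hardly changes the law of the data. A weaker restriction is considered in Section 4.

Our main result (Proposition 3) is that, under (i)–(v) and for the priors of Section 2,

$$P_0\{u_M(1-\alpha)\ge Q_0(M)\}\ge1-\alpha\qquad\text{for all } n\ge1,\ M\ge0,\ 0<\alpha<1. \tag{2}$$

The essential requirement is a prior weight of two on service times of at least $L$. This weight does not depend on $n$, $M$, $L$, $\alpha$ or the load, and stability is not assumed.

The nonparametric methods of Frees (1986), Hipp (1989) and Pitts (1994) for waiting-time tails and ruin probabilities are justified asymptotically. So are the Bayesian methods cited above, as far as their sampling behaviour is concerned. Henkes et al. (2026) obtain guarantees on a large-deviation scale. Finite-sample bounds can be obtained by optimising over a confidence set for the input law, in the manner of Anderson (1969) or Bertsimas et al. (2018). Such bounds pay for covering the whole law.

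The closest earlier result concerns a mean. Gaffke (2005) and Learned-Miller and Thomas (2019) conjectured that the Bayesian bootstrap of Rubin (1981), with one extra atom at the end of the support, gives confidence bounds at every sample size. Vlassis and Thomas (2026) proved this, and Ming et al. (2026) showed that the bounds are asymptotically efficient. Their work suggests the form of (2), but it concerns linear functionals. The overflow rate is not linear, and its sublevel sets need not be convex. Our proof does not use their theorem. We know of no earlier finite-sample coverage theorem for posterior quantiles of a waiting-time tail or ruin probability in a nonparametric model.

Section 2 specifies the priors and states the basic inequality. Section 3 applies it to the overflow rate, to simulation and to buffer dimensioning, and shows that nothing is lost to first order. Other priors and models are discussed in Section 4, and the ATM example in Section 5. All proofs are in Appendix A.

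## 2. Prior specifications and a finite-sample inequality for log-linear functionals

The priors are as follows.

(P1) $P_b$ is a Dirichlet process whose driving measure $\beta(\cdot)$ on the positive integers has finite mass $|\beta|$ and finite first moment. Moreover, $\sum_{k\ge L}\beta(k)\ge2$.

(P2) $\lambda$ has the improper density $\lambda^{a-1}(1-\lambda)^{-2}$, with $a\ge|\beta|-1$.

(P3) $P_b$ and $\lambda$ are independent.

Let $N=\sum_i(T_i-1)$ be the number of slots without an arrival, and let $\hat b$ be the empirical law of the $S_i$. A posteriori, $P_b$ is a Dirichlet process driven by $\beta+n\hat b$, and $\lambda$ is an independent $\mathrm{Be}(n+a,N-1)$ variable. If $N\le1$, we set $\lambda=1$ and $Q\equiv1$.

The simplest choice is $\beta=2\delta_L$ and $a=1$, which we call the *reference prior*. It is flat in the odds $\omega=\lambda/(1-\lambda)$.

Put $h_k=\omega\bar B(k)$ for $k\ge1$, and define

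$$R_M(h)=\sum_{m\ge1}\ \sum_{k_1+\dots+k_{m-1}\le M<k_1+\dots+k_m}h_{k_1}\cdots h_{k_m}. \tag{3}$$

**Lemma 1.** (i) *We have $Q(M)=\min\{1,R_M(h)\}$, and $R_M(h)<1$ if $\rho<1$.*

(ii) *If $0<R_M(h_0)<\infty$, there are constants $c_k\ge0$, vanishing when $h_{0k}=0$, such that $\sum_kc_k\le M+1$ and*

$$\log R_M(h)\ge\log R_M(h_0)+\sum_kc_k\log(h_k/h_{0k}) \tag{4}$$

*whenever the ratios $h_k/h_{0k}$ with $h_{0k}>0$ are bounded away from zero.*

**Proof.** See Appendix A.

Part (ii) is the familiar convexity of a positive series in logarithmic coordinates (cf. Kingman, 1961). The use of such convexity to validate fiducial bounds goes back to Pavlov's work in reliability; see Gnedenko et al. (1999).

Call a random variable $\Pi$ *super-uniform* if $P(\Pi\le\alpha)\le\alpha$ for all $0<\alpha<1$. By Lemma 1, (2) will follow if the posterior probability that the last sum in (4) is non-negative is super-uniform. The $c_k$ depend on the true parameters, but they occur only in the proof. The difficulty is that the tails $\bar B(k)$ are nested, so that the terms of this sum are dependent both in the sample and in the posterior.

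The next result deals with this dependence. Throughout, $E,E_1,E_2,\dots$ are independent standard exponential variables, independent of the data.

Consider finitely many independent sequences of the following kind. A sequence $0=\tau_0<\tau_1<\dots<\tau_m$ has independent exponential increments, with rates $r_1,\dots,r_m>0$. It comes with a bounded, non-increasing function $w\ge0$ on $[0,\infty)$. Its *scales* are $x_j=w(\tau_j)/r_j$, and its *exposure* is $\int_0^{\tau_m}w$. Lengths, rates and functions may differ between sequences. Pool all the scales into one family $(x_j)$, and let $t$ be the total exposure.

**Proposition 1.** *Let*

$$K_i=P\Big(\sum_{j\ne i}x_jE_j\le t\ \Big|\ \tau\Big).$$

*Then $K=\max_iK_i$ is super-uniform.*

**Proof.** See Appendix A.

The proof embeds the true law in a monotone family and integrates the derivative of the rejection probability along it, in the spirit of Russo's (1981) formula. One scale has to be omitted because it appears in the velocity of the family. This is where the second unit of prior weight is spent.

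For later use, we draw the statistical consequence in a slightly wider setting. Service times may be positive real numbers, and (v) is replaced by the following condition.

(v′) For each possible service time $j$, a law $G_j$ on $[j,\infty)$ is known whose tail satisfies $\bar B_0(y)\le\bar B_0(j)\bar G_j(y)$ for all $y\ge j$.

Let $S_{(n)}$ be the largest observed service time. Define the *reference posterior* by taking, independently,

$$\lambda\sim\mathrm{Be}(n+1,N-1),\qquad P_b=D_0G_{S_{(n)}}+\sum_{i=1}^nD_i\delta_{S_i},\qquad (D_0,\dots,D_n)\sim\mathrm{Dir}(2,1,\dots,1). \tag{5}$$

Under (v), condition (v′) holds with $G_j=\delta_L$, and (5) is the posterior of the reference prior.

**Proposition 2.** *Consider $d$ independent data sets, each satisfying* (i), (iv) *and* (v′)*, with independent reference posteriors. Their sizes and parameters may differ. Let $c_\ell$ be a finite measure on $\{y:\bar B_{0\ell}(y)>0\}$, and put*

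$$\Pi=P^*\Big(\sum_{\ell=1}^d\int\log\frac{\omega_\ell\bar B_\ell(y)}{\omega_{0\ell}\bar B_{0\ell}(y)}\,c_\ell(dy)\ge0\Big),$$

*with $\Pi=1$ if some $N_\ell\le1$. Then $\Pi$ is super-uniform under $P_0$.*

**Proof.** See Appendix A.

## 3. Applications to the posterior distribution of the overflow rate

We can now state the main result.

**Proposition 3.** *Assume* (i)–(v) *and* (P1)–(P3)*, and let $n\ge1$.*

(i) *For every $M\ge0$, the posterior probability $P^*(Q(M)\ge Q_0(M))$ is super-uniform under $P_0$. Hence* (2) *holds.*

(ii) *The same is true with $Q(M)$ replaced by $\theta=\sum_M\Delta_MQ(M)$, where the constants $\Delta_M\ge0$ grow at most polynomially.*

**Proof.** See Appendix A.

Part (ii) covers the mean waiting time, its higher moments, and the expected excess over a buffer size.

Under the reference prior, the posterior can be simulated exactly. For $N\ge2$ the procedure is as follows.

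*Step* 1: Draw independent Gamma variables $Y_k$, $1\le k\le L$, with unit scale and shapes $n\hat b(k)+2I_{\{L\}}(k)$. A zero shape means $Y_k=0$.

*Step* 2: Draw independently $Y_0\sim\mathrm{Ga}(N-1,1)$ and $V\sim\mathrm{Be}(n+1,1)$, and put $h_k=V\sum_{j>k}Y_j/Y_0$.

*Step* 3: Compute $R_M=\sum_{k>M}h_k+\sum_{k=1}^Mh_kR_{M-k}$ recursively, and put $Q^*(M)=\min\{1,R_M\}$.

*Step* 4: Repeat Steps 1–3 independently $r$ times. Let $Q^*_{[k]}(M)$ be the $k$th largest of the $r$ values.

The number $r$ does not have to tend to infinity. Nor is a multiplicity correction needed when the buffer size is chosen from the data.

**Proposition 4.** *Assume* (i)–(v) *and use the reference prior.*

(i) *For $1\le k\le r$, we have $P_0\{Q^*_{[k]}(M)<Q_0(M)\}\le k/(r+1)$. The probability includes the simulation.*

(ii) *Fix a target $0<\varepsilon<1$, and let $\hat M=\inf\{M:u_M(1-\alpha)\le\varepsilon\}$. Then*

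$$P_0\{\hat M<\infty,\ Q_0(\hat M)>\varepsilon\}\le\alpha .$$

*The same holds with $Q^*_{[k]}(M)$ in place of $u_M(1-\alpha)$ and with $\alpha=k/(r+1)$, if the same draws are used for all $M$.*

**Proof.** See Appendix A.

For instance, the largest of 19 draws is a 95% upper confidence bound.

The guarantee costs nothing to first order. Let $\hat Q(M)$ be the maximum likelihood estimator, obtained by substituting $\hat\lambda=n/\sum T_i$ and $\hat b$. With $c_k=\partial\log R_M/\partial\log h_k$ evaluated at $h_0$, put

$$\sigma_M^2=\sum_{k,l=1}^{L-1}c_kc_l\Sigma_{kl},\qquad \Sigma_{kl}=\omega_0+\frac1{\bar B_0(\min\{k,l\})}.$$

Let $z_{1-\alpha}$ be the standard normal quantile.

**Proposition 5.** *Assume* (i)–(v)*, with fixed parameters such that $\rho_0<1$ and $b_0(L)>0$. Use the reference prior, fix $\alpha$, and let $n\to\infty$. Along every sequence $M=M_n$, the variable $\sqrt n\,\sigma_M^{-1}\log(\hat Q(M)/Q_0(M))$ is asymptotically standard normal. Moreover,*

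$$\sup_{M\ge0}\Big|\frac{\sqrt n}{\sigma_M}\log\frac{u_M(1-\alpha)}{\hat Q(M)}-z_{1-\alpha}\Big|\to0\quad\text{in probability}.$$

*Consequently, the coverage in* (2) *tends to $1-\alpha$, uniformly in $M$.*

**Proof.** See Appendix A.

## 4. Discussion and remarks on different priors and models

We first show that substantial prior weight on $[L,\infty)$ is necessary. A prior that merely has full support can fail almost completely, even for large $n$.

**Proposition 6.** *Let $M=L-2$. Let $\beta$ be any finite driving measure with finite first moment. Let $\lambda$ have an independent posterior $\mathrm{Be}(n+\alpha_1,N+\alpha_2)$, with fixed real $\alpha_1,\alpha_2$. Denote by $C_n(\alpha)$ the infimum of the coverage in* (2) *over stable queues satisfying* (i)–(v)*.*

(i) *We have $\limsup_nC_n(\alpha)\le\alpha^{-1}\sum_{k\ge L}(k-L+1)\beta(k)$.*

(ii) *If $\sum_{k\ge L}\beta(k)<1$, then $\limsup_nC_n(\alpha)<1-\alpha$ for some $\alpha$. If in addition $\beta$ has no mass above $L$, this holds for every $\alpha$.*

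**Proof.** See Appendix A.

Thus weight one is necessary for (2), and weight two is sufficient. We conjecture that weight one suffices, as it does for a mean, but we have not proved this. We also make no finite-sample claim about lower credible bounds.

The bound $L$ can be replaced by a tail envelope. For example, if it is known that $\bar B_0(k+1)\le q\bar B_0(k)$ for all $k\ge1$ and some given $q<1$, then (v′) holds with $\bar G_j(k)=q^{k-j}$. The random measure in (5) is then a Bayesian bootstrap with a geometric tail attached beyond the largest observation.

**Proposition 7.** *Assume* (i)–(iv) *and* (v′)*, with each $G_j$ concentrated on the integers. Define $P^*$ by* (5)*. Then Proposition* 3(i) *and both conclusions of Proposition* 4 *hold, the draws being taken from* (5)*.*

**Proof.** See Appendix A.

The method also applies in continuous time, and to traffic mixes that have never been observed. Consider $d$ independent classes. Class $\ell$ has Poisson arrivals of rate $\lambda_\ell$, and service times in $(0,L_\ell]$ with $L_\ell$ known. For each class we observe $n_\ell\ge1$ inter-arrival times and $n_\ell$ service times, all independent. Give $\lambda_\ell$ a flat prior and the service law a Dirichlet prior driven by $2\delta_{L_\ell}$, all independently.

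Fix multipliers $m_\ell\ge0$. Let $Q(x)$ be the probability that the equilibrium waiting time exceeds $x$ in the M/G/1 queue fed by class $\ell$ at rate $m_\ell\lambda_\ell$, with $Q(x)=1$ for an unstable queue. Equivalently, $Q(x)$ is the Cramér–Lundberg ruin probability with initial capital $x$ and unit premium rate (Asmussen, 2003).

**Proposition 8.** *In this model, $P^*(Q(x)\ge Q_0(x))$ is super-uniform under $P_0$, for every $x\ge0$ and all sample sizes. Hence upper credible bounds for $Q(x)$ are confidence bounds of the same level.*

**Proof.** See Appendix A.

## 5. Remarks on the ATM example

The data of Conti (2004) have $n=5328$, and the largest observed service time is $23$. The prior used there has $\beta(k)=115\,e^{-2.1}(2.1)^k/k!$. Even with the smallest possible choice $L=23$, we have

$$\sum_{k\ge23}(k-22)\beta(k)<2\times10^{-14}.$$

By Proposition 6, the worst-case coverage of the corresponding 95% upper bound for $Q(21)$ is eventually below $10^{-12}$. This is a statement about the prior over all admissible traffic laws. It does not show that the bounds reported for that data set are wrong.

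The guarantee also requires draws from the posterior itself. The proper Bayesian bootstrap first resamples $m$ values from the posterior mean of $P_b$, and $m=25$ was used in the example. Take the reference prior, and suppose that all $S_i$ equal $1$ and $N\ge2$. The resample then misses $L$, and gives $Q^*=0$, with probability at least $1-2m/(n+2)$. For these values of $m$ and $n$, this exceeds $0.99$, so the resulting 99% bound is zero. Such data have probability arbitrarily close to one when $\lambda_0$ and $b_0(L)=1-b_0(1)$ are small and positive, although $Q_0(M)>0$. Steps 1–4 avoid this problem.

## Appendix A

We write $\Gamma_p$ and $\Gamma'_q$ for independent Gamma variables with unit scale, and $\ge_{st}$ for the usual stochastic order. We use two standard identities:

$$\Gamma_{p+1}e^{-E/p}\stackrel d=\Gamma_p,\qquad -\log\mathrm{Be}(p,q)\stackrel d=\sum_{m=p}^{p+q-1}\frac{E_m}m. \tag{6}$$

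In the first, $p>0$ is real. In the second, $p$ and $q$ are positive integers.

**Proof of Lemma 1.** Put $H=\sum_kh_k=(\rho-\lambda)/(1-\lambda)$. The denominator of (1) equals $(1-z)(1-\lambda)(1-\sum_kh_kz^k)$. Hence (1) equals $(1-H)/(1-\sum_kh_kz^k)$.

Give a word $(k_1,\dots,k_m)$ the weight $h_{k_1}\cdots h_{k_m}$. Let $U\in[1,\infty)$ be the total weight of the words with sum at most $M$, including the empty word. If $\rho<1$, then $P(W\le M)=(1-H)U$.

Appending one letter to such a word gives either a non-empty word of the same kind or a word counted in (3). Each of these arises exactly once. Therefore $HU=U-1+R_M$, that is,

$$1-R_M=(1-H)U. \tag{7}$$

Since $H<1$ exactly when $\rho<1$, part (i) follows.

For (ii), choose a word of (3) at random, with probability proportional to its weight at $h_0$. Its length is at most $M+1$. Let $c_k$ be the expected number of its letters equal to $k$. Then

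$$\frac{R_M(h)}{R_M(h_0)}\ge\mathbb E\prod_i\frac{h_{k_i}}{h_{0k_i}},$$

and Jensen's inequality gives (4). □

The proof of Proposition 1 needs the following comparison.

**Lemma A.1.** *Let $x_1,\dots,x_m,t>0$, with $m\ge1$. Put*

$$s_0=-1/\max_jx_j,\qquad e(s)=e^{-st}\prod_j(1+sx_j),\qquad \kappa=P\Big(\sum_jx_jE_j\le t\Big).$$

*If $g\ge0$ is bounded and non-decreasing on $(s_0,\infty)$, then*

$$\int_{s_0}^0g(s)e(s)\,ds\le\kappa\int_{s_0}^\infty g(s)e(s)\,ds .$$

**Proof.** For $s>s_0$, put $F(s)=P(\sum_jx_jE_j/(1+sx_j)\le t)$. This function increases from $0$ to $1$, and $F(0)=\kappa$.

The size-biased version of $E_j$ has the law of $E_j+E$. Hence the derivative of $P(\sum_ly_lE_l\le t)$ with respect to $y_j$ is minus the density of $\sum_ly_lE_l+y_jE$ at $t$. Also, replacing the mean $x$ of an exponential law by $x/(1+sx)$ multiplies its density at $u$ by $(1+sx)e^{-su}$.

Let $f_j$ be the density of $\sum_lx_lE_l+x_jE$. The two remarks give

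$$F'(s)=e(s)q(s),\qquad q(s)=\sum_j\frac{x_j^2f_j(t)}{1+sx_j}.$$

The function $q$ is positive and decreasing, so $g/q$ is non-decreasing. With $A=g(0)/q(0)$, it follows that

$$\int_{s_0}^0ge\le A\kappa,\qquad \int_0^\infty ge\ge A(1-\kappa).$$

Thus $(1-\kappa)\int_{s_0}^0ge\le\kappa\int_0^\infty ge$, which is the assertion. □

**Proof of Proposition 1.** If there is only one scale, or if every $w$ vanishes on $(0,\infty)$, then $K=1$. We exclude these cases, so that $t>0$.

*Reduction to smooth weights.* Each $w$ is the limit, at its continuity points in $(0,\infty)$, of uniformly bounded functions that are $C^1$, positive, strictly decreasing and vanishing at infinity. The $\tau_j$ have densities, so the corresponding scales and exposures converge almost surely. The statistic $K$ is continuous in $(x,t)$ for $t>0$, and super-uniformity is preserved under almost sure limits. We may therefore assume that every $w$ has the properties just listed.

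Each $K_i$ is then a $C^1$ function of the coordinates $\tau_j$. It is non-decreasing in each of them, because increasing $\tau_j$ decreases $x_j$ and does not decrease $t$.

*A monotone family.* Let $\xi_j$ be independent standard exponential variables. For $s\in\mathbb R$, define $\tau(s)$ recursively within each sequence by $\tau_0(s)=0$ and

$$\int_{\tau_{j-1}(s)}^{\tau_j(s)}(r_j+sw(u))_+\,du=\xi_j. \tag{8}$$

Then $\tau(0)$ has the law of $\tau$. For $s\ge0$, the integrand is at least $r_j$. For $s<0$, it is non-decreasing with limit $r_j$. So (8) has a unique finite solution, and $r_j+sw(\tau_j(s))>0$.

Since $r_j+sw$ has at most one zero, the integral in (8) is $C^1$ in $s$ and in its limits. By the implicit function theorem, $\tau(s)$ is $C^1$. Differentiating (8) gives $-\tau_j'(s)=v_j(s,\tau(s))$, where $v_0=0$ and

$$v_j(s,\tau)=\frac{I_j+(r_j+sw(\tau_{j-1}))_+\,v_{j-1}}{r_j+sw(\tau_j)},\qquad I_j=\int_{\tau_{j-1}}^{\tau_j}w(u)\,I_{\{r_j+sw(u)>0\}}\,du .$$

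Solving the recursion, we obtain

$$v_j(s,\tau)=\sum_{i\le j}\frac1{1+sx_i}\cdot\frac{I_i}{r_i}\prod_{l=i+1}^j\frac{(r_l+sw(\tau_{l-1}))_+}{r_l+sw(\tau_l)}, \tag{9}$$

where $i$ runs over the sequence that contains $j$. In particular, $v_j\ge0$.

*The flux at a fixed point.* Now fix $\tau$, and let $s_0=-1/\max_jx_j$, the maximum being over all scales. Let $p_s(\tau)$ be the density of $\tau(s)$ at $\tau$. It vanishes for $s\le s_0$. For $s>s_0$, the triangular change of variables (8) and the identity $y_+=y+y_-$ give

$$p_s(\tau)=p_0(\tau)\,e^{-st}\prod_j(1+sx_j)\,\exp\Big\{-\sum_j\int_{\tau_{j-1}}^{\tau_j}(r_j+sw(u))_-\,du\Big\}. \tag{10}$$

The last factor of (10) is bounded and non-decreasing in $s$ on $(s_0,\infty)$. So is each $I_i$. So is each ratio in the product in (9), because $w(\tau_{l-1})\ge w(\tau_l)$. Hence

$$p_s(\tau)v_j(s,\tau)=\sum_ig_{ij}(s)\,e^{-st}\prod_{l\ne i}(1+sx_l),$$

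where every $g_{ij}$ is non-negative, bounded and non-decreasing, and vanishes for $s\le s_0$.

Apply Lemma A.1 to the $i$th term, with the scales $(x_l)_{l\ne i}$. Its constant $\kappa$ is $K_i(\tau)\le K(\tau)$. Summing over $i$ yields

$$\int_{-\infty}^0p_s(\tau)v_j(s,\tau)\,ds\le K(\tau)\int_{-\infty}^\infty p_s(\tau)v_j(s,\tau)\,ds. \tag{11}$$

*Conclusion.* Let $0<\alpha<\alpha'<1$. Choose a smooth non-increasing function $\chi$ that equals $1$ on $[0,\alpha]$ and $0$ on $[\alpha',1]$. Put $\psi=\prod_i\chi(K_i)$. Then $I_{\{K\le\alpha\}}\le\psi\le1$ and $\partial_j\psi\le0$. Also, $\partial_j\psi=0$ wherever $K>\alpha'$.

The function $s\mapsto\psi(\tau(s))$ has the non-negative derivative $\sum_j(-\partial_j\psi)v_j$. As $s\to-\infty$, the inequality $w(\tau_j(s))<r_j/|s|$ shows that all scales tend to zero, while $t$ does not decrease. Hence $K_i\to1$ and $\psi(\tau(s))\to0$.

By Tonelli's theorem and (11),

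$$\begin{aligned}
P(K\le\alpha)\le\mathbb E\,\psi(\tau(0))
&=\sum_j\int(-\partial_j\psi)(\tau)\int_{-\infty}^0p_sv_j\,ds\,d\tau\\
&\le\alpha'\sum_j\int(-\partial_j\psi)(\tau)\int_{-\infty}^\infty p_sv_j\,ds\,d\tau\\
&=\alpha'\,\mathbb E\lim_{s\to\infty}\psi(\tau(s))\le\alpha'.
\end{aligned}$$

Let $\alpha'\downarrow\alpha$. □

**Proof of Proposition 2.** We attach two sequences to each data set, and show that $\Pi\ge K$. Fix one data set and drop its subscript. Let $C$ be the mass of $c$, and let $X$ be the corresponding integral in the definition of $\Pi$.

*The service sequence.* Put $\Lambda=-\log\bar B_0$. Let $\tau_1<\dots<\tau_n$ be the order statistics of a standard exponential sample. Their increments are independent, with rates $r_j=n-j+1$ (Rényi, 1953). We may realise the ordered service times so that $S_{(j)}\le y$ if and only if $\tau_j\le\Lambda(y)$. Take

$$w(u)=c\{y:\Lambda(y)\ge u\},\qquad w_j=w(\tau_j).$$

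Then $w$ is non-increasing and bounded by $C$.

By stick-breaking, the Dirichlet mass in (5) that remains after removing the $j$ smallest observations can be written as $\exp\{-\sum_{l\le j}E_l/(r_l+1)\}$, jointly in $j$. Fay et al. (2013) use similar Beta products for survival functions. For every $y$ with $\bar B_0(y)>0$, we claim that

$$\log\frac{\bar B(y)}{\bar B_0(y)}\ge\min\{\Lambda(y),\tau_n\}-\sum_{j:\,\tau_j\le\Lambda(y)}\frac{E_j}{r_j+1}. \tag{12}$$

For $y<S_{(n)}$, this is an equality. For $y\ge S_{(n)}$, it follows from

$$\bar B(y)=D_0\bar G_{S_{(n)}}(y)\ge D_0\bar B_0(y)e^{\Lambda(S_{(n)})}\ge D_0\bar B_0(y)e^{\tau_n}.$$

Integrating (12) against $c$ gives

$$X\ge C\log\frac\omega{\omega_0}+\int_0^{\tau_n}w-\sum_{j=1}^n\frac{w_jE_j}{r_j+1}. \tag{13}$$

*The arrival sequence.* Put $t_0=-\log\lambda_0$ and $C'=C/(1-\lambda_0)$. The negative binomial variable $N$ can be realised as the number of births by time $t_0$ in a Yule process with successive rates $n,n+1,\dots$. Use its first $J$ birth times as a sequence, with weight function $C'I_{[0,t_0]}$.

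On the event $2\le N<J$, the exposure of this sequence is $C't_0$. Its scales are $C'/n,\dots,C'/(n+N-1)$, followed by zeros.

Write $A_{p,q}=C\log\{\Gamma_p/(\omega_0\Gamma'_q)\}$. The first term on the right of (13) has the law of $A_{n+1,N-1}$. The log-odds is a convex function of $\log\lambda$, so

$$\log(\omega/\omega_0)\ge(1-\lambda_0)^{-1}\log(\lambda/\lambda_0).$$

Together with (6), this gives

$$A_{p,q}\ge_{st}C't_0-C'\sum_{m=p}^{p+q-1}E'_m/m, \tag{14}$$

where the $E'_m$ are further independent standard exponential variables.

*Comparison.* Condition on both sequences, and assume $2\le N<J$. Let $t$ be their total exposure and $(x_j)$ their pooled scales. We show that, for every index $i$ of either sequence,

$$X\ge_{st}t-\sum_{j\ne i}x_jE_j. \tag{15}$$

Suppose first that $i$ is an arrival index. The right side of (15) is stochastically largest when the omitted scale is $C'/n$. In that case (15) follows from (13), from (14) with $(p,q)=(n+1,N-1)$, and from $w_j/(r_j+1)\le w_j/r_j$.

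Suppose next that $i$ is a service index. Then

$$\frac{w_1}{r_1+1}\le\frac Cn,\qquad \frac{w_j}{r_j+1}\le\frac{w_{j-1}}{r_{j-1}}\quad(2\le j\le i),\qquad \frac{w_j}{r_j+1}\le\frac{w_j}{r_j}\quad(j>i).$$

So the last sum in (13) is stochastically smaller than $CE/n+\sum_{j\ne i}w_jE_j/r_j$. By (6),

$$A_{n+1,N-1}-CE/n\stackrel d=A_{n,N-1}\ge_{st}A_{n,N}.$$

Now (14) with $(p,q)=(n,N)$ gives (15).

A fortiori, (15) holds with no scale omitted. Add these inequalities over the $d$ independent data sets. This shows that $\Pi\ge K_i$ for every index $i$ of the $2d$ sequences, provided that all $N_\ell<J$; if some $N_\ell\le1$, the inequality is trivial. By Proposition 1,

$$P_0(\Pi\le\alpha)\le\alpha+\sum_\ell P_0(N_\ell\ge J).$$

Let $J\to\infty$. □

**Proof of Proposition 3.** We first reduce to the reference prior. Assume $N\ge2$, and put $m=n+|\beta|$. By (P1), (P2) and (6),

$$\Gamma_{n+a}\ge_{st}\Gamma_{m-1}\stackrel d=\Gamma_me^{-E/(m-1)}\ge\Gamma_me^{-E/(n+1)}.$$

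Under $P^*$, we have $h_k=\Gamma_{n+a}\bar B(k)/\Gamma'_{N-1}$. The variables $\Gamma_mb(k)$ are independent Gamma variables with shapes $\beta(k)+n\hat b(k)$. So $h$ can be coupled to dominate, coordinatewise, the vector

$$e^{-E/(n+1)}\sum_{j>k}Y_j\big/\Gamma'_{N-1},\qquad k\ge1,$$

where the $Y_j$ are independent Gamma variables with these shapes. Deleting all the prior mass except two units in $[L,\infty)$, and moving these to $L$, decreases every coordinate. The result is the vector of Steps 1–2, which has the reference posterior law. Since $Q(M)$ is non-decreasing in $h$, it suffices to treat the reference prior.

(i) If $Q_0(M)=0$, there is nothing to prove. Otherwise, take $c$ from Lemma 1. On the event $\sum_kc_k\log(h_k/h_{0k})\ge0$, we have $R_M(h)\ge R_M(h_0)$, and so $Q(M)\ge Q_0(M)$. Proposition 2 gives super-uniformity. Finally, $u_M(1-\alpha)<Q_0(M)$ implies $P^*(Q(M)\ge Q_0(M))\le\alpha$, which gives (2).

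(ii) If $\rho_0\ge1$, then $\{\theta\ge\theta_0\}\supset\{Q(0)=1\}$, and (i) applies with $M=0$. The case $\theta_0=0$ is trivial.

In the remaining case, $Q_0(M)$ decays geometrically, because the rational function (1) has no pole in the closed unit disc. Apply the Jensen argument of Lemma 1 to $R=\sum_M\Delta_MR_M$. The resulting constants satisfy

$$\sum_kc_k\le\theta_0^{-1}\sum_M(M+1)\Delta_MQ_0(M)<\infty.$$

On the event $\sum_kc_k\log(h_k/h_{0k})\ge0$, either $\rho<1$ and $\theta=R(h)\ge\theta_0$, or $\rho\ge1$ and $\theta=\sum_M\Delta_M\ge\theta_0$. Proposition 2 applies again. □

**Proof of Proposition 4.** (i) Let $\Pi=P^*(Q(M)\ge Q_0(M))$. Given the data, the bound fails with probability $\varphi(\Pi)$, where $\varphi(p)=P(\mathrm{Bin}(r,p)<k)$. The function $\varphi$ is decreasing, and $\Pi$ is super-uniform. Hence the failure probability is at most $\int_0^1\varphi=k/(r+1)$.

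(ii) Write $U_M$ for either bound. Both $U_M$ and $Q_0(M)$ are non-increasing in $M$. So the event in question is the increasing union of the events $\{U_M\le\varepsilon\}$, over those $M$ with $Q_0(M)>\varepsilon$. Each of these is contained in $\{U_M<Q_0(M)\}$, and therefore has probability at most $\alpha$. □

**Proof of Proposition 5.** Put $y=(\log h_k)_{k<L}$ and $\phi_M(y)=(M+1)^{-1}\log R_M(h)$. Each $\phi_M$ is smooth and convex on $\mathbb R^{L-1}$.

Let $\gamma(y)$ be the real root of $\sum_kh_ke^{\gamma k}=1$; it is a smooth function of $y$. By (3), $R_M=\mathbb E\,e^{-\gamma Z}$, where $Z$ is the first position above $M$ of a random walk with step law $h_ke^{\gamma k}$. Since $M+1\le Z\le M+L-1$, we have $\phi_M\to-\gamma$ pointwise.

If differentiable convex functions converge pointwise to a finite differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Hence the family $(\nabla\phi_M)_{M\ge0}$ is equicontinuous at $y_0$.

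Every word in (3) has length at least $(M+1)/(L-1)$, and $\Sigma_{kl}\ge1$. So $\sigma_M\ge\sum_kc_k\ge(M+1)/(L-1)$. Also, $Q=R_M$ near $y_0$, because $\rho_0<1$. Therefore, uniformly in $M$,

$$\sigma_M^{-1}\log\frac{Q(M)}{Q_0(M)}=\sigma_M^{-1}\sum_kc_k(y_k-y_{0k})+o(|y-y_0|). \tag{16}$$

The vectors $c/\sigma_M$ are bounded, and they have unit length for the quadratic form $\Sigma$.

Let $\hat y$ be the plug-in value of $y$. The central limit theorem and the delta method give $\sqrt n(\hat y-y_0)\Rightarrow\mathcal N(0,\Sigma)$. Applied to the Gamma variables in Steps 1–2, they also give $\sqrt n(y-\hat y)\Rightarrow\mathcal N(0,\Sigma)$ under $P^*$, for almost every data sequence.

Insert both limits in (16). The first gives the asserted normality of $\hat Q$. The second shows that the posterior law of $\sqrt n\,\sigma_M^{-1}\log(Q(M)/\hat Q(M))$ tends to the standard normal law, uniformly in $M$, in probability. The statements on quantiles and coverage follow. □

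**Proof of Proposition 6.** Put $Z=\sum_{k\ge L}(k-L+1)\Gamma_{\beta(k)}$, with independent terms. Choose $\vartheta>0$ such that $P(Z\ge\vartheta)<\alpha$. Fix $\lambda_0$, and take $b_0(L)=\vartheta/n=1-b_0(1)$. For large $n$ the queue is stable, and

$$Q_0(M)\ge h_{0,L-1}=\omega_0\vartheta/n.$$

With probability tending to $e^{-\vartheta}$, all the $S_i$ equal $1$. On this event, the posterior satisfies $\omega\to\omega_0$ and $H=O_P(1/n)$. Also,

$$R_M=\sum_{k\ge L-1}h_k+O(H^2)=\omega\sum_{k\ge L}(k-L+1)b(k)+O(H^2).$$

Hence $nQ(M)/\omega_0\Rightarrow Z$ under $P^*$.

There is $\vartheta'<\vartheta$ with $P(Z\ge\vartheta')<\alpha$. So, on the event considered, $u_M(1-\alpha)\le\omega_0\vartheta'/n<Q_0(M)$ with probability tending to one. Therefore

$$\limsup_nC_n(\alpha)\le1-e^{-\vartheta}\le\vartheta.$$

By Markov's inequality, any $\vartheta>\mathbb EZ/\alpha$ is admissible. This proves (i).

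For (ii), it is enough to find $\vartheta$ with $P(Z\ge\vartheta)<\alpha<e^{-\vartheta}$. Let $\kappa=\sum_{k\ge L}\beta(k)<1$. If $\kappa=0$, then $Z=0$ and the claim is clear.

Otherwise $Z=\Gamma_\kappa Y$, with $Y$ finite and independent of $\Gamma_\kappa$. So $P(Z<\vartheta)$ is at least a constant times $\vartheta^\kappa$ for small $\vartheta$, and this exceeds $1-e^{-\vartheta}$. A suitable pair $(\vartheta,\alpha)$ therefore exists.

If $\beta$ has no mass above $L$, then $Z=\Gamma_\kappa$, and $P(Z\ge\vartheta)<e^{-\vartheta}$ for all $\vartheta>0$. For any given $\alpha$, take $\vartheta$ slightly below $\log(1/\alpha)$. □

**Proof of Proposition 7.** By (iii), $R_M(h_0)$ is finite. By (12), the ratios $h_k/h_{0k}$ are almost surely bounded away from zero, so (4) applies. If $P_b$ has infinite mean, then $R_M(h)=\infty$ and $Q(M)=1$, in agreement with Lemma 1(i). Proposition 2 was proved under (v′). The proofs of Propositions 3(i) and 4 now apply without change. □

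**Proof of Proposition 8.** Put $h(y)=\sum_\ell m_\ell\lambda_\ell\bar B_\ell(y)$, so that $\rho=\int_0^\infty h$. Define $R_x$ by (3), with $M=x$ and with integrals over positive $y_1,\dots,y_m$ in place of the inner sums.

The Pollaczek–Khinchine formula states that $P(W\le x)=(1-\rho)U$ for $\rho<1$, where $U$ is the total weight of the words with sum at most $x$. The argument for (7) then gives $Q(x)=\min\{1,R_x\}$.

We may assume $R_{0x}>0$. Expand each factor $h(y_i)$ over the classes, and apply Jensen's inequality as in Lemma 1. This gives

$$\log\frac{R_x}{R_{0x}}\ge\sum_\ell\int\log\frac{\lambda_\ell\bar B_\ell(y)}{\lambda_{0\ell}\bar B_{0\ell}(y)}\,c_\ell(dy), \tag{17}$$

where $c_\ell$ is the mean measure of the letters of class $\ell$. These measures are not all zero. They are finite, because the words of length $m$ have total weight at most $\rho_0(x\sup h_0)^{m-1}/(m-1)!$.

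It remains to show that the posterior probability that the right side of (17) is non-negative is super-uniform. Let $A_\ell$ be the sum of the observed inter-arrival times of class $\ell$. A posteriori, $\lambda_\ell=\Gamma_{n_\ell+1}/A_\ell$.

Replace each inter-arrival time $T$ by $\lceil T/\delta\rceil$. These variables are geometric, with odds $\omega_{0\ell}=e^{\delta\lambda_{0\ell}}-1$, and Proposition 2 applies to them. As $\delta\to0$, we have $\omega_{0\ell}N_\ell\to\lambda_{0\ell}A_\ell$. Hence, for almost all data,

$$\frac{\omega_\ell}{\omega_{0\ell}}=\frac{\Gamma_{n_\ell+1}}{\omega_{0\ell}\Gamma'_{N_\ell-1}}\Rightarrow\frac{\Gamma_{n_\ell+1}}{\lambda_{0\ell}A_\ell}.$$

The right side of (17) has no atom at zero, since it contains an independent log-Gamma term. So the probabilities $\Pi$ of Proposition 2 converge almost surely to the required posterior probability, which is therefore super-uniform. □
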